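# Edgeworth expansions without mixing for the logistic regression estimator of finite range Gibbs point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the studentized logistic regression estimator for identifiable, locally stable exponential family Gibbs point processes with a translation invariant interaction of finite range, observed in a cube of volume $n$. The Gibbs measure need not be mixing, unique or stationary. We prove that the covariance estimate is non-degenerate, that Edgeworth expansions of every order hold for smooth test functions, and that the confidence ellipsoid for $k$ parameters has coverage error $O(n^{-k/(k+1)+\delta})$ for every $\delta>0$. Under an algebraic condition met by Strauss, triplet and area-interaction processes, and for Lebesgue almost every intensity of the dummy points, the expansions hold uniformly over convex sets and the coverage error is $O(1/n)$. The covariance estimate is the usual one, with small repairs that include a term for hard cores.

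*Keywords:* coverage error, Diophantine approximation, Edgeworth expansion, logistic regression, phase transition, Stein's method.

## 1 Introduction

Gibbs point process models are often fitted by a logistic regression of the data points against random dummy points. The method is due to Baddeley, Coeurjolly, Rubak and Waagepetersen (2013), called BCRW below. Their Theorem 4.3 concerns stationary finite range models for which two variance matrices are assumed positive definite. It states that the estimator is consistent and, after studentization, asymptotically normal. It gives no information on the accuracy of the resulting confidence regions.

That theorem needs no mixing condition, because the score is conditionally centred. This mechanism was developed by Jensen and Künsch (1994) and Comets and Janžura (1998), and applied to marked exponential families by Billiot et al. (2008). Later work treats infinite range pair potentials (Coeurjolly and Lavancier, 2017), inhomogeneous and high-dimensional models (Ba and Coeurjolly, 2023), infill asymptotics (van Lieshout and Lu, 2025) and dense interactions (Deb, 2025). These are first order limit theorems.

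The finer approximations known to us rely on weak dependence. Hirsch et al. (2026) obtain Kolmogorov bounds of order $n^{-1/2}$, up to logarithms, for Gibbs functionals under a non-percolation condition. The Edgeworth expansions of Götze and Hipp (1983) require exponential mixing. Those of Jensen (1993), which include an application to the Strauss process, are also for weakly dependent fields. Such hypotheses exclude phase coexistence. A second obstacle is that the score of a Strauss model is discrete, so that the usual Cramér condition is not available.

In this paper we overcome both obstacles. Under the model conditions of BCRW, without stationarity of the measure and without their positive definiteness assumption, we obtain expansions of every order for smooth test functions. We also bound the coverage error of $k$-dimensional ellipsoids by $n^{-k/(k+1)+\delta}$, which for $k\ge2$ is below the Berry–Esseen order. Under one further algebraic condition, and for almost every dummy intensity, the expansions hold over convex sets. The coverage error is then $O(1/n)$, the classical order for smooth independent data. We do not treat infinite range, and our constants are not explicit.

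The proof never requires spatial averages to concentrate. It shows that they form a class closed under integration by parts, so that Stein's identity can be iterated with random coefficients. Several ingredients are borrowed. Iterating Stein's equation is due to Barbour (1986); see Rinott and Rotar (2003) for dependent variables. The reduction to a smooth function of averages follows Bhattacharya and Ghosh (1978). The exponent $k/(k+1)$ and the separation of the peaks of a characteristic function come from Esseen (1945). Diophantine substitutes for Cramér's condition appear in Angst and Poly (2017). We verify ours with a theorem of Kleinbock and Margulis (1998), using a subspace criterion of the kind in Aka et al. (2018).

Sections 2 and 3 describe the model and the estimator. Section 4 states the results and Section 5 gives examples. The main proofs are in the appendices.

## 2 Background and notation

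Marked points $u$ lie in $\mathbb R^d\times\mathbb M$, and $du$ is the product of Lebesgue measure and a probability measure on $\mathbb M$. A set $B\subset\mathbb R^d$ is identified with $B\times\mathbb M$, and distances refer to locations. For a configuration $x$ we write $x_B$ for its restriction to $B$ and $\#x$ for its cardinality. We put $\Delta_vf(u,x)=f(u,x\cup v)-f(u,x)$ and $a^{\otimes2}=aa^\top$.

### 2.1 The model

The conditional intensity is
$$\lambda_\theta(u,x)=H(u,x)e^{\theta^\top t(u,x)},\qquad\theta\in\Theta,$$
with $\Theta\subset\mathbb R^p$ open. The subscript is dropped at the true value $\theta^\star$. As usual, $\lambda_\theta(\{u,v\},x)=\lambda_\theta(u,x)\lambda_\theta(v,x\cup u)$ is required to be symmetric in $u,v$. Hence the weight
$$\lambda_\theta(\{u_1,\dots,u_j\})=\prod_{i\le j}\lambda_\theta(u_i,\{u_1,\dots,u_{i-1}\})$$
does not depend on the ordering. Let $\nu$ be the measure on finite configurations given by $\lambda(\{u_1,\dots,u_j\})\,du_1\cdots du_j/j!$ for $j\ge0$. "Almost all $(u,x)$" refers to $\lambda(u,x)\,du\,\nu(dx)$. We assume the following.

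**(A1)** $H$ and $t$ are translation invariant and depend on $x$ only through $x_{\mathcal B(u,R)}$, its part within distance $R>0$ of $u$.

**(A2)** For some $\kappa$, we have $\lambda_\theta\le\kappa$ for $\theta$ near $\theta^\star$, $|t(u,\emptyset)|\le\kappa$, and $|\Delta_vt(u,x)|\le\kappa(1+\#x_{\mathcal B(u,R)})$.

**(A3)** If $a^\top t(u,x)=0$ for almost all $(u,x)$, then $a=0$.

The conditions of BCRW imply these. Their (C.2)–(C.3) give (A2). Their (C.1) gives (A3), because the law of a Gibbs process in a ball is absolutely continuous with respect to $\nu$. For the results on convex sets we add a condition saying that $\lambda$ is transcendental over $t$.

**(A4)** If $P_0,\dots,P_j$ are polynomials on $\mathbb R^p$ and $\sum_iP_i(t)\lambda^i=0$ for almost all $(u,x)$, then each $P_i(t)=0$ for almost all $(u,x)$.

### 2.2 The data

Let $W$ be an axis-parallel cube of volume $n$, and let $W^+$ be its $R$-neighbourhood. We observe $X_{W^+}$, where $X$ is any point process satisfying the Georgii–Nguyen–Zessin (GNZ) formula
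$$\mathrm E\sum_{u\in X}f(u,X\setminus u)=\mathrm E\int f(u,X)\lambda(u,X)\,du\tag{2.1}$$
for all $f\ge0$ vanishing for $u\notin W^+$. Equivalently, for $B\subset W^+$ the law of $X_B$ given $X_{B^c}$ is the finite Gibbs law with that boundary condition (Nguyen and Zessin, 1979). This covers every infinite volume Gibbs measure and every boundary condition.

## 3 The estimator and its covariance estimate

Fix $\rho>0$ and partition $\mathbb R^d$ into a grid of cubic *cells* of volume $1/\rho$. The dummy process $D$ is independent of $X$ and follows one of three designs:

- Poisson, with intensity $\rho$;
- binomial, with $\rho n\in\mathbb N$ uniform points in $W$;
- stratified, with one uniform point $U_i$ in each cell $i$.

Let $D'=\{U_i'\}$ be a further independent stratified process. Put
$$q_\theta=\frac{\lambda_\theta}{\lambda_\theta+\rho},\qquad w_\theta=\mathbf 1_W\,t\,(1-q_\theta),\qquad g_\theta=\mathbf 1_W\,t\,q_\theta,$$
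so that $w_\theta\lambda_\theta=\rho g_\theta$. In sums, functions are evaluated at $X$ with the summation points removed. In integrals they are evaluated at $X$.

The estimator $\hat\theta$ maximizes the concave logistic log-likelihood, whose gradient and normalized negative Hessian are
$$s(\theta)=\sum_{u\in X}w_\theta(u)-\sum_{u\in D}g_\theta(u),\qquad\hat S(\theta)=\frac1n\sum_{u\in X\cup D}w_\theta(u)g_\theta(u)^\top .$$

Fix $\kappa_0\ge1$. Call a pair $u,v$ *stiff* for $x$ if $H(u,x)H(v,x)>\kappa_0H(u,x)H(v,x\cup u)$. Suppressing $\theta$, write $b(u,v)=\lambda(u)\lambda(v)-\lambda(\{u,v\})$. With $0/0=0$, define
$$\begin{aligned}n\hat G_1={}&\sum_{u\in X\cup D}q\,w^{\otimes2}+\sum_{u\ne v\in X}\Big\{\Delta_vw(u)\Delta_uw(v)^\top+\mathbf 1_{\rm not\ stiff}\,w(u)w(v)^\top\frac{b(u,v)}{\lambda(\{u,v\})}\Big\}\\&+\iint\mathbf 1_{\rm stiff}\,w(u)w(v)^\top b(u,v)\,du\,dv .\end{aligned}$$
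According to the design, $\hat G_2$ is
$$\hat G_2^{\rm p}=\frac1n\sum_{X\cup D}(1-q)g^{\otimes2},\qquad\hat G_2^{\rm b}=\hat\kappa\,\hat G_2^{\rm p}-\frac{\hat b^{\otimes2}}\rho,\qquad\hat G_2^{\rm sb}=\frac1{2n}\sum_i\big(g(U_i)-g(U_i')\big)^{\otimes2},$$
where $\hat\kappa=(\rho n)^{-1}\sum_{(X\cup D)_W}(1-q)$ and $\hat b=n^{-1}\sum_{X\cup D}(1-q)g$. Finally, $\hat G=\hat G_1+\hat G_2$, and $\hat\Sigma=\hat S^{-1}\hat G\hat S^{-1}$ is evaluated at $\hat\theta$.

These are the estimates of BCRW, which build on Coeurjolly and Rubak (2013), with three repairs.

1. The integral over stiff pairs is new, and it is absent when $H=1$. Some such term is needed, since for a pure hard core the sum (4.12) of BCRW vanishes while its target does not.
2. The factor $\mathbf 1_W$ in $\hat G_2^{\rm sb}$ removes a boundary bias. It changes nothing when $W$ is a union of cells.
3. In the subtracted term of their (4.17), we read the second argument $\sqrt\lambda$ as $1/\sqrt\lambda$, as consistency requires.

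## 4 Theoretical results

Let $L$ be a fixed $k\times p$ matrix of rank $k$, and put
$$T=\sqrt n\,(L\hat\Sigma L^\top)^{-1/2}L(\hat\theta-\theta^\star),$$
with $T=0$ when this is undefined. The choice $L=I_p$ gives the statistic of BCRW, and $k=1$ gives confidence intervals. Let $N$ be a standard Gaussian vector in $\mathbb R^k$ with density $\varphi$. Let $\|f\|_j$ be the largest supremum norm among the derivatives of $f$ of order at most $j$.

**Theorem 4.1.** *Assume (A1)–(A3). Fix $\rho$, a dummy design, $L$, an integer $r\ge1$ and $\delta>0$. The following hold as $n\to\infty$, uniformly over $W$ and over all laws of $X$ allowed in Section 2.2.*

*(i) With probability $1-O(n^{-r})$, the estimator $\hat\theta$ exists, is unique and satisfies $|\hat\theta-\theta^\star|\le n^{\delta-1/2}$, and the eigenvalues of $\hat\Sigma$ lie in a fixed compact subset of $(0,\infty)$.*

*(ii) There are polynomials $P_j$ of degree at most $3j$, odd for odd $j$ and even for even $j$, such that $\varphi_r=\varphi\cdot\big(1+\sum_{j=1}^{r-1}n^{-j/2}P_j\big)$ satisfies*
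$$\Big|\mathrm Ef(T)-\int f\varphi_r\Big|\le Cn^{-r/2}\|f\|_{3r}\qquad\text{for all smooth }f.$$
*Their coefficients may depend on $W$ and on the law of $X$, but are uniformly bounded.*

*(iii) For each fixed $a>0$,*
$$\mathrm P(|T|^2\le a)=\mathrm P(\chi^2_k\le a)+O\big(n^{-k/(k+1)+\delta}\big).$$

*(iv) Assume also (A4). There is a Lebesgue null set, depending only on the model and $\theta^\star$, such that for every $\rho$ outside it*
$$\sup_{\mathcal C\text{ convex}}\Big|\mathrm P(T\in\mathcal C)-\int_{\mathcal C}\varphi_r\Big|=O(n^{-r/2}).$$
*In particular, $\mathrm P(T\in\mathcal C)=\mathrm P(N\in\mathcal C)+O(1/n)$ uniformly over convex sets with $\mathcal C=-\mathcal C$. This includes confidence ellipsoids and two-sided intervals.*

**Remark 4.2** (First order consequences). Part (ii) with $r=1$ gives the central limit theorem of BCRW under weaker hypotheses. By Borel–Cantelli, (i) gives strong consistency along any cubes $W_j$ with $\sum_j|W_j|^{-b}<\infty$ for some $b>0$.

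**Remark 4.3** (On (A4)). The condition cannot simply be dropped. For the Poisson model $H=t=1$ with binomial dummy points, $T=\sqrt{\#X_W}\,\log\{\#X_W/(ne^{\theta^\star})\}$. This has atoms of order $n^{-1/2}$, so the conclusion of (iv) fails for every $\rho$.

**Remark 4.4** (Added noise). Smoothing by noise is a familiar remedy for lattice data (Lahiri, 1993). Let $\sigma=n^{-1/8}$ and $T'=\sqrt{1-\sigma^2}\,T+\sigma N$, with $N$ independent of $T$. For a symmetric Borel set $B$, the function $f(x)=\mathrm P(\sqrt{1-\sigma^2}\,x+\sigma N\in B)$ is even and has $\|f\|_j\le C\sigma^{-j}$. Part (ii) with $r=8$ therefore gives $\mathrm P(T'\in B)=\mathrm P(N\in B)+O(1/n)$, for every $\rho$ and without (A4).

The terms of the expansion can be removed by an empirical Cornish–Fisher transformation, as for independent data (Hall, 1992).

**Corollary 4.5.** *In the situation of Theorem 4.1(iv), there are $\mathbb R^k$-valued polynomials $\Pi_j$ such that $T^{[r]}=T+\sum_{j=1}^{r-1}n^{-j/2}\Pi_j(T)$ satisfies*
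$$\sup_{\mathcal C\text{ convex}}|\mathrm P(T^{[r]}\in\mathcal C)-\mathrm P(N\in\mathcal C)|=O(n^{-r/2}).$$
*Their coefficients are smooth functions of spatial averages. These are computed at the hypothesised value $\theta^\star$ from $X_{W^+}$ and finitely many additional independent dummy patterns, by a rule that does not depend on the law of $X$.*

## 5 Examples

**Proposition 5.1.** *Conditions (A1)–(A4) hold for:*

*(a) Strauss, multiscale Strauss and multitype Strauss processes with negative interaction parameters;*

*(b) the area-interaction process with non-zero interaction parameter;*

*(c) Geyer's triplet process with negative triplet parameter.*

*Proof.* In all cases $H=1$. Conditions (A1)–(A3) are immediate, except for $\lambda_\theta\le\kappa$ in (c). That bound holds because $j$ points in a ball of radius $R$ form at least $cj^2-Cj$ pairs at distance at most $R$.

For (A4), recall that a function $\sum_ip_i(y)e^{i\beta y}$, with $i$ an integer index, $\beta\neq0$ real and polynomials $p_i$ not all zero, has at most $\sum_i(1+\deg p_i)$ real zeros.

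In (a), each value of $t$ lies on a line along which one neighbour count runs through $\mathbb N$, and each such value has positive measure. Every $P_i$ must vanish on that line. In (b), $t=(1,t_2)$ and $t_2$ has infinite essential range, so the same argument applies.

In (c), $t=(1,j,l)$, where $j$ counts the neighbours of $u$ and $l$ counts the $R$-close pairs among them. Splitting the neighbours into two distant clusters produces more than $j/2$ values of $l$. Hence $P_i(1,j,\cdot)=0$ for all large $j$, and so $P_i(1,\cdot,\cdot)=0$. ∎

Case (b) includes the coexistence regime of the Widom–Rowlinson model (Ruelle, 1971). For Geyer's saturation process $t$ takes finitely many values, so (A4) fails and only parts (i)–(iii) apply.

# Appendices

From now on $\varepsilon=n^{-1/2}$, $n$ is large, $X$ stands for $X_{W^+}$, and $\delta>0$ is arbitrarily small. Constants $c,C>0$ may change between occurrences, but never depend on $W$ or on the law of $X$. A quantity is *negligible* if it is $O(n^{-b})$ for every $b$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

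## A Local sums and integration by parts

A function $f$ of $u$ and $(X,D,D')$ is *local* if, for some constants $\ell$ and $C$:

- it vanishes when $u$ is farther than $\ell$ from $W$;
- it depends only on the points within distance $\ell$ of $u$;
- it is bounded by $Ce^{Cj}$, where $j$ is the number of those points.

A *local sum* is a linear combination of integrals $\int f\,du$ and of sums of local functions over $X$, $D$ or $D'$. Dividing by $n$ gives a *local average*. Products of local functions are local. So is the change $A_u$ of a local sum $A$ when a point $u$ is added or deleted.

A *slow variable* is a fixed smooth function of finitely many local averages, all of whose derivatives grow at most polynomially.

By (A2), the sums and integrals in $s$ and $\hat G$ are local sums. The same holds for their $\theta$-derivatives, uniformly near $\theta^\star$. Here we use that $\lambda_\theta(u)\lambda_\theta(v)/\lambda_\theta(\{u,v\})\le\kappa_0e^{|\theta||\Delta_ut(v)|}$ for a pair that is not stiff.

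**Lemma A.1.** *A local sum has $L^b$-norm $O(n)$ for every $b$, and is $O(n)$ w.o.p. For fixed $\beta>0$, the terms with $u$ in a given set of at most $\beta n$ cells contribute at most $C\beta n$ in absolute value w.o.p., with $C$ independent of $\beta$.*

*Proof.* Cell $i$ contributes at most $Ce^{CN_i}$, where $N_i$ counts the points within distance $\ell$ of it. Since $\lambda\le\kappa$, $X$ is stochastically dominated by a Poisson process of intensity $\kappa$ (Georgii and Küneth, 1997), and we may replace $X$ by that process.

For Poisson or stratified $D$, the variables $e^{CN_i}$ are then finitely dependent with bounded moments. The centred sum of these variables has $L^b$-norm $O(\sqrt n)$, and Markov's inequality gives the claims.

A binomial process is a Poisson process conditioned on an event of probability at least $c\varepsilon$, so statements that hold w.o.p. carry over. The exponential moments of its counts are at most the Poisson ones. ∎

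For local $f$ vanishing off $W$, put
$$I_X(f)=\sum_{u\in X}f(u)-\int f\lambda\,du,\qquad I_D(f)=\sum_{u\in D}f(u)-\rho\int f\,du,$$
where in $I_D$ the function $f$ must not depend on $D$. Define $I_{D'}$ likewise. A *centred sum* is a linear combination of these. An example is $s=s(\theta^\star)=I_X(w)-I_D(g)$.

Let $\bar f$ be $0$ for the Poisson design, the mean of $f$ over the cell of $u$ for the stratified design, and $\mathbf 1_Wn^{-1}\int f$ for the binomial design. For functionals $F$, subject to integrability,
$$\begin{aligned}\mathrm E[I_X(f)F]&=\mathrm E\int f\lambda\,\{F(X\cup u)-F\}\,du,\\ \mathrm E[I_D(f)F]&=\mathrm E\sum_{u\in D}(f-\bar f)(u)\,\{F-F(D\setminus u)\},\end{aligned}\tag{A.1}$$
and similarly for $D'$. The first identity is (2.1). The second is the Mecke formula in the Poisson case. In the other two cases it holds because $I_D(f)=\sum_{u\in D}(f-\bar f)(u)$, and each summand is centred given all the other points.

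Apply (A.1) to a centred sum $Z$ with $F=Z^{2b-1}$. Hölder's inequality and Lemma A.1 give $\mathrm EZ^{2b}\le Cn(1+\|Z\|_{L^{2b}}^{2b-2})$. Hence
$$\mathrm EZ^{2b}\le Cn^b,\qquad|Z|\le n^{1/2+\delta}\quad\text{w.o.p.}\tag{A.2}$$

For slow variables, write $\Psi\equiv\Psi'$ if their difference is a finite sum of terms $(Z/n)\Psi''$, with $Z$ centred and $\Psi''$ slow. This relation respects sums and products. It implies $\Psi-\Psi'=o(1)$ w.o.p. In particular, a normalized sum over points is equivalent to its compensator.

For a cube $\Lambda\subset W$ define
$$V_\Lambda=\int_\Lambda w^{\otimes2}\lambda\,du+\iint_{\Lambda^2}\big\{\Delta_vw(u)\Delta_uw(v)^\top\lambda(\{u,v\})+w(u)w(v)^\top b(u,v)\big\}\,du\,dv .$$
Also put $G_2=\rho n^{-1}\int(g-\bar g)^{\otimes2}du$ and
$$\Gamma=\frac1n\int w(u)\lambda(u)\,(\Delta_us)^\top du+\frac1n\sum_{u\in D}(g-\bar g)g^\top,$$
where $\Delta_us$ is the change in $s$ when $u$ is added to $X$. The next lemma is a pathwise form of the variance formula of Baddeley et al. (2008).

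**Lemma A.2.** *We have $\Gamma\equiv V_W/n+G_2\equiv\hat G(\theta^\star)$. Moreover, $\mathrm E[V_\Lambda\mid X_{\Lambda^c}]=\mathrm E[I_X(\mathbf 1_\Lambda w)^{\otimes2}\mid X_{\Lambda^c}]$.*

*Proof.* We have $\Delta_us=w(u)+\sum_{v\in X}\Delta_uw(v)-\sum_{v\in D}\Delta_ug(v)$. Insert this in $\Gamma$ and replace the two sums over $v$ by their compensators. Using $\rho g=w\lambda$, the resulting double integrand is
$$\{w(u)+\Delta_vw(u)\}\Delta_uw(v)^\top\lambda(\{u,v\})-w(u)\{w(v)+\Delta_uw(v)\}^\top\lambda(\{u,v\})+w(u)w(v)^\top\lambda(u)\lambda(v).$$
This equals the double integrand in $V_W$. The same calculation, with the first identity of (A.1) applied conditionally on $X_{\Lambda^c}$, proves the last assertion.

The second term of $\Gamma$ is equivalent to $\rho n^{-1}\int(g-\bar g)g^\top=G_2$.

The compensator of a sum over $X\cup D$ has density $\lambda+\rho$. Compensating a double sum over $X$ twice gives the density $\lambda(\{u,v\})$. It follows that $\hat G_1\equiv V_W/n$, that $\hat G_2^{\rm p}\equiv\rho n^{-1}\int g^{\otimes2}$, that $\hat\kappa\equiv1$, and that $\hat b\equiv\rho n^{-1}\int g$. This settles the Poisson and binomial designs.

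For the stratified design, expand the square in $\hat G_2^{\rm sb}$. Compensating first in $D$ and then in $D'$ gives $n^{-1}\sum_ig(U_i)g(U_i')^\top\equiv\rho n^{-1}\int\bar g^{\otimes2}$. Hence $\hat G_2^{\rm sb}\equiv G_2$. ∎

## B Non-degeneracy and proof of Theorem 4.1(i)

The partition function of a cube $B\subset W$ is at most $e^{\kappa|B|}$. This gives the following minorization.

**(M)** Given $X_{B^c}$, the law of $X_B$ dominates $e^{-\kappa|B|}\nu$ on the configurations at distance more than $R$ from $B^c$, including the empty one.

For finite $x$ define
$$e(x)=\sum_{u\in x}\{t(1-q)\}(u,x\setminus u)-\rho\int\{(tq)(u,x)-(tq)(u,\emptyset)\}\,du .$$

**Lemma B.1.** *There are a cube $\Lambda_0$ and an integer $j_0$ such that, with $\mathcal X$ the set of configurations of at most $j_0$ points in $\Lambda_0$, both of the following matrices are positive definite:*
$$\int_{\mathcal X}e^{\otimes2}\,d\nu,\qquad\int_{\mathcal X}\sum_{u\in x}\{t^{\otimes2}q(1-q)\}(u,x\setminus u)\,\nu(dx).$$

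*Proof.* The kernels of these matrices decrease as $\Lambda_0$ and $j_0$ increase. It therefore suffices to show, for each matrix, that no $a\ne0$ lies in all its kernels. For the second matrix this is (A3).

For the first, suppose that $a^\top e=0$ $\nu$-almost everywhere. By (A1), the model is also defined on the flat torus of side $10R$. Let $Y$ be the Gibbs process on the torus, and put
$$I(y)=\sum_{u\in y}\{a^\top t(1-q)\}(u,y\setminus u)-\rho\int(a^\top tq)(u,y)\,du .$$
Then $I(y\cup u)-I(y)=a^\top\{e(y'\cup u)-e(y')\}$, where $y'$ is the part of $y$ within distance $2R$ of $u$, lifted to $\mathbb R^d$. Subconfigurations of a configuration of positive weight have positive weight, so this increment vanishes almost everywhere.

Adding the points one at a time gives $I(Y)=I(\emptyset)$ almost surely. Since $\mathrm EI(Y)=0$ by GNZ, we get $I(Y)=0$.

The function $F(y)=a^\top\nabla_\theta\log\lambda_\theta(y)|_{\theta^\star}$ has increments $a^\top t(u,y)$. Hence, by GNZ again,
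$$0=\mathrm E[I(Y)F(Y)]=\mathrm E\int(a^\top t)^2(1-q)\lambda\,du .$$
By (A1) and (A3), this forces $a=0$. ∎

A *block* is a cube in $W$ that is a union of cells. Its side is fixed, and so large that it contains a translate of $\Lambda_0$ at distance more than $3R$ from its complement. We use a periodic array of blocks more than $3R$ apart, and translate $\mathcal X$ into each of them. Given $X$ outside the blocks, their contents are independent.

**Lemma B.2.** *W.o.p., $\hat S(\theta^\star)\ge cI$ and $\hat G(\theta^\star)\ge cI$.*

*Proof.* In $n\hat S$, keep only the data points of those blocks $B$ with $X_B\in\mathcal X$. The contributions of the blocks are bounded and conditionally independent. By (M) and Lemma B.1, their conditional means are at least $cI$. Hoeffding's inequality gives the first claim.

By Lemma A.2 and $G_2\ge0$, it remains to show that $V_W\ge cnI$ w.o.p. Let $\Lambda\subset W$ be a cube of large side $\ell_0$. Given $X$ outside the blocks contained in $\Lambda$, the variable $I_X(\mathbf 1_\Lambda w)$ is a sum of independent terms, one for each block. Inserting $x\in\mathcal X$ into an empty block changes it by $e(x)$. By (M) and Lemma B.1, each term has covariance at least $cI$. Lemma A.2 then gives
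$$\mathrm E[V_\Lambda\mid X_{\Lambda^c}]\ge c|\Lambda|I,$$
with $c$ independent of $\ell_0$.

Fill $W$ with such cubes, separated by corridors of width $2R$. Given $X$ outside the cubes, the $V_\Lambda$ are independent. Their unconditional moments are bounded. By the Marcinkiewicz–Zygmund inequality, their sum is within $o(n)$ of its conditional mean w.o.p.

The double integrand in $V_W$ vanishes when $|u-v|>R$. Thus $V_W-\sum_\Lambda V_\Lambda$ involves only points $u$ in $O(n/\ell_0)$ cells. By Lemma A.1 it is at most $Cn/\ell_0$ w.o.p. Take $\ell_0$ large. ∎

*Proof of (i).* W.o.p., $|s|/n\le n^{\delta-1/2}$, and the derivatives of $\hat S$ and $\hat G$ of any fixed order are bounded near $\theta^\star$. So $\hat S$ and $\hat G$ are bounded below on a fixed ball about $\theta^\star$. Concavity then yields a unique maximizer, with $|\hat\theta-\theta^\star|\le C|s|/n$. The bounds on $\hat\Sigma$ follow. ∎

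**A smooth version of $T$.** Let $J=2r+1$. Let $A$ be the vector of $\theta$-derivatives at $\theta^\star$, of orders $0,\dots,J+1$, of $s$ and of the sums and integrals forming $\hat G$. Write $\bar A=A/n=(z,\zeta)$, where $z=s/n$. W.o.p., $\zeta$ lies in a fixed compact set $\mathcal K$ on which the matrices representing $\hat S(\theta^\star)$ and $\hat G(\theta^\star)$ are at least $cI$.

Replace the score and the averages in $\hat\Sigma$ by their Taylor polynomials of degree $J$ about $\theta^\star$. By the implicit function theorem, the polynomial score has a root $\theta^\star+\vartheta(z,\zeta)$ that is smooth near $\{0\}\times\mathcal K$, with $\vartheta(0,\zeta)=0$. W.o.p. this root is within $C|z|^{J+1}$ of $\hat\theta$.

Let $h$ be $(L\Sigma L^\top)^{-1/2}L\vartheta$, where $\Sigma$ is the Taylor version of $\hat\Sigma$ at that root. Multiply $h$ by a cutoff equal to $1$ near $\{0\}\times\mathcal K$, so that $h\in C_c^\infty$. Then
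$$\tilde T=\varepsilon^{-1}h(\bar A)\quad\text{satisfies}\quad|T-\tilde T|\le n^{-r}\ \text{ w.o.p.}\tag{B.1}$$

Since $h(0,\zeta)=0$, we can write $h(z,\zeta)=M(z,\zeta)z$, where $M$ is smooth with bounded derivatives. Thus $\tilde T=\varepsilon M(\bar A)s$ has bounded moments, and $\nabla h(0,\zeta)=(M(0,\zeta),0)$.

Near $\mathcal K$ we have $M(0,\zeta)=(L\Sigma L^\top)^{-1/2}L\hat S^{-1}$, with all matrices taken at $\theta^\star$. Its singular values lie in $[c,C]$, and
$$M(0,\zeta)\hat G(\theta^\star)M(0,\zeta)^\top=I_k\quad\text{w.o.p.}\tag{B.2}$$

## C Proof of Theorem 4.1(ii)

In this appendix $h$ is fixed and the order $r$ is arbitrary. We also allow the suprema in $\|f\|_j$ to carry a fixed weight $(1+|x|)^{-b}$, $b\ge0$.

**Lemma C.1.** *For a centred sum $Z$ and a slow variable $\Psi$, there are slow variables $\Psi_{j,\alpha}$ such that, for all $r\ge0$,*
$$\varepsilon\,\mathrm E[Z\Psi f(\tilde T)]=\sum_{j=0}^{r-1}\varepsilon^j\sum_{|\alpha|\in\{j+1,j-1,\dots\}}\mathrm E[\Psi_{j,\alpha}\,\partial^\alpha f(\tilde T)]+O(\varepsilon^r\|f\|_{r+1}).$$

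*Proof.* Enlarge $A$ so that $\Psi=\psi(\bar A)$, and apply (A.1) with $F=\Psi f(\tilde T)$. After $u$ is added or deleted, $F$ becomes the value at $y=\varepsilon$ of
$$y\mapsto\psi(\bar A+y^2A_u)\,f\Big(\tilde T+y\int_0^1\nabla h(\bar A+\xi y^2A_u)A_u\,d\xi\Big).$$
Expand this function to order $r$ at $y=0$. Each derivative of $f$ carries an odd power of $y$, and all other powers are even. So the coefficient of $y^{j+1}$ is a sum of terms of the form
$$\partial^\alpha f(\tilde T)\times(\text{slow variable})\times(\text{monomial in }A_u),\qquad|\alpha|\in\{j+1,j-1,\dots\}.$$
Integrating or summing such a monomial as in (A.1) gives $n$ times a slow variable. The resulting power is $\varepsilon\cdot\varepsilon^{j+1}n=\varepsilon^j$.

The Taylor remainder is at most $C\varepsilon^{r+1}\|f\|_{r+1}(1+|\bar A|+|\tilde T|+|A_u|)^C$. By Hölder's inequality and Lemma A.1, it contributes $O(\varepsilon^r\|f\|_{r+1})$. ∎

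**Proposition C.2.** *For each slow $\Psi$ there are slow variables $\Psi_{j,\alpha}$, whose definition does not depend on $r$, $f$ or the law of $X$, such that for all $r\ge1$*
$$\mathrm E[\Psi f(\tilde T)]=\mathrm E\Psi\;\mathrm Ef(N)+\sum_{j=1}^{r-1}\varepsilon^j\sum_\alpha\mathrm E[\Psi_{j,\alpha}]\,\mathrm E\partial^\alpha f(N)+O(\varepsilon^r\|f\|_{3r}).$$
*The inner sum is over $1\le|\alpha|\le3j$ with $|\alpha|-j$ even.*

*Proof.* Let
$$f^\sharp(x)=\int_0^1\{\mathrm Ef(\xi x+\sqrt{1-\xi^2}\,N)-\mathrm Ef(N)\}\,\frac{d\xi}\xi .$$
This solves Stein's equation $f(x)-\mathrm Ef(N)=x^\top\nabla f^\sharp(x)-\operatorname{tr}\nabla^2f^\sharp(x)$. For $\alpha\ne0$,
$$\|\partial^\alpha f^\sharp\|_j\le C\|f\|_{j+|\alpha|},\qquad\mathrm E\partial^\alpha f^\sharp(N)=\mathrm E\partial^\alpha f(N)/|\alpha|.\tag{C.1}$$

Apply Lemma C.1 to $\mathrm E[\Psi\tilde T^\top\nabla f^\sharp(\tilde T)]$, using $\tilde T=\varepsilon M(\bar A)s$. The term with $j=0$ is
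$$\mathrm E\big[\Psi\operatorname{tr}\{M(\bar A)\Gamma^A\nabla h(\bar A)^\top\nabla^2f^\sharp(\tilde T)\}\big],$$
where
$$\Gamma^A=\frac1n\int w\lambda A_u^\top du+\frac1n\sum_{u\in D}(g-\bar g)A_u^\top .$$
Here $A_u$ refers to adding $u$ to $X$ in the integral, and to deleting $u$ from $D$ in the sum. The $z$-block of $\Gamma^A$ is $\Gamma$.

Since $z\equiv0$, Taylor's formula gives $M(\bar A)\equiv M(0,\zeta)$ and $\nabla h(\bar A)\equiv(M(0,\zeta),0)$. By Lemma A.2,
$$M(\bar A)\Gamma^A\nabla h(\bar A)^\top\equiv M(0,\zeta)\hat G(\theta^\star)M(0,\zeta)^\top .$$
By (B.2), the right side cancels the term $\operatorname{tr}\nabla^2f^\sharp$ up to a negligible error.

The difference between the two sides consists of terms $\varepsilon\cdot\varepsilon Z\Psi''$. To these we apply Lemma C.1 again, at order $r-1$. Altogether,
$$\mathrm E[\Psi f(\tilde T)]-\mathrm E\Psi\;\mathrm Ef(N)=\sum_{j=1}^{r-1}\varepsilon^j\sum_\alpha\mathrm E[\Psi'_{j,\alpha}\partial^\alpha f^\sharp(\tilde T)]+O(\varepsilon^r\|f\|_{r+2}),$$
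where the $\Psi'_{j,\alpha}$ are slow, $1\le|\alpha|\le j+2$, and $|\alpha|-j$ is even.

This proves the case $r=1$. For $r>1$, expand the $j$th term by the induction hypothesis at order $r-j$, and use (C.1). The parities add. The orders of differentiation stay in the stated range because $j+2+3j'\le3(j+j')$ for $j\ge1$. ∎

Take $\Psi=1$. With $\mathrm{He}_\alpha$ the Hermite polynomials, $\mathrm E\partial^\alpha f(N)=\int f\,\mathrm{He}_\alpha\,\varphi$. Together with (B.1), this proves (ii) with $P_j=\sum_\alpha\mathrm E[\Psi_{j,\alpha}]\mathrm{He}_\alpha$. ∎

## D Proof of Theorem 4.1(iii)

### D.1 Conditioning

Let $\ell$ be the range of the local functions in $A$. Enlarge the blocks and the gaps between them, so that the margins of $3R$ in Appendix B become $3R+2\ell$. Call a block *good* if each of its cells contains exactly one point of $D$. W.o.p. there are at least $cn$ good blocks. This follows from Hoeffding's inequality for the Poisson design, and carries over to the binomial design as in Lemma A.1.

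Let $\mathcal G$ be generated by the list of good blocks and by all points of $X,D,D'$ outside them. Given $\mathcal G$, the contents of the good blocks are independent. Within each, the three patterns are independent, (M) holds, and $D,D'$ are stratified. No local function sees two blocks. Hence
$$A=\mathrm E[A\mid\mathcal G]+\sum_j\eta_j,$$
where the $\eta_j$ are conditionally independent and centred, one for each good block.

For a $\mathcal G$-measurable choice of at most $m$ good blocks, the conditional Marcinkiewicz–Zygmund inequality gives $\mathrm E|\sum\eta_j|^b\le Cm^{b/2}\,\mathrm E\max_j|\eta_j|^b\le Cm^{b/2}n$. Therefore
$$\Big|\sum\eta_j\Big|\le n^\delta\sqrt m\quad\text{w.o.p.}\tag{D.1}$$

Write $\mathrm E[\bar A\mid\mathcal G]=(z_0,\zeta_0)$ and $M_0=M(0,\zeta_0)$. We restrict to the $\mathcal G$-measurable event that there are at least $cn$ good blocks and that $(z_0,\zeta_0)$ is within $C\varepsilon n^\delta$ of $\{0\}\times\mathcal K$. This event holds w.o.p. For $(z,\zeta)$ within $C\varepsilon n^\delta$ of $(0,\zeta_0)$,
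$$h(z,\zeta)=M_0z+O(\varepsilon^2n^{2\delta}),\qquad\nabla h(z,\zeta)=(M_0,0)+O(\varepsilon n^\delta).\tag{D.2}$$

**Lemma D.1.** *Let $Y$ have characteristic function $\chi$. Let $F$ be smooth and supported in $\{|y|\le n\}$, with $|\partial^\alpha F|\le C_\alpha\beta^{|\alpha|}$ for all $\alpha$, where $1\le\beta\le n^b$. If $|\chi(\omega)|\le\exp(-n^\delta)$ whenever $|\omega-\omega_0|\le n^\delta\beta$, then $\mathrm E[F(Y)e^{i\omega_0^\top Y}]$ is negligible.*

*Proof.* The expectation is a constant multiple of $\int\hat F(\omega)\chi(\omega_0+\omega)\,d\omega$. Integration by parts gives $|\hat F(\omega)|\le C_jn^{\dim Y}\min\{1,(\beta/|\omega|)^j\}$ for every $j$. Split the integral at $|\omega|=n^\delta\beta$. ∎

**Lemma D.2.** *For each good block there is a $\mathcal G$-measurable function $\mathcal D_j\ge0$ such that*
$$|\mathrm E[e^{i\omega^\top\eta_j}\mid\mathcal G]|^2\le1-\mathcal D_j(\omega),\qquad\mathcal D_j(\omega-\omega')\le2\mathcal D_j(\omega)+2\mathcal D_j(\omega'),$$
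*and $\mathcal D_j(\omega)\ge c|\omega_z|^2-C|\omega_\zeta|^2$ for $\omega=(\omega_z,\omega_\zeta)$ with $|\omega|\le c$.*

*Proof.* Let $A_j(x)$ be the change in $A$ when $x\in\mathcal X$ is inserted into block $j$, emptied of data points. Put
$$\mathcal D_j(\omega)=c\int_{\mathcal X}\mathrm E[1-\cos\omega^\top A_j(x)\mid\mathcal G]\,\nu(dx).$$
For the first inequality, condition on the dummy points by Jensen's inequality, symmetrize in $X$, and apply (M) to both copies. The second inequality holds for the function $1-\cos$. For the third, $A_j(x)$ is bounded, and its $z$-component has conditional mean $e(x)$. Lemma B.1 then applies. ∎

### D.2 Reduction to dyadic frequencies

Let $K_0$ be an even Schwartz function on $\mathbb R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes off $[-2,2]$. Put $K(y)=\int_y^\infty K_0$ and $Q_*=n^{k/(k+1)}$. It suffices to show that, uniformly for $\gamma$ near $\sqrt a$,
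$$\mathrm EK\big(Q_*(|\tilde T|-\gamma)\big)=\mathrm P(|N|\le\gamma)+O(n^{C\delta}/Q_*).\tag{D.3}$$
Indeed, let $V$ be an independent variable with a Schwartz density whose Fourier transform is supported in $[-1,1]$. Then $\mathrm P(V\ge y)=\mathrm EK(y-V)$. So (D.3) gives the same approximation for $\mathrm P(|\tilde T|\le\gamma+V/Q_*)$. Since $|V|\le n^\delta$ w.o.p., the choices $\gamma=\sqrt a\pm2n^\delta/Q_*$ and (B.1) yield (iii).

Choose $Q_0=2^{-j}Q_*\in[n^{1/8},2n^{1/8})$, and let $K_1(y)=K(2y)-K(y)$. This is a Schwartz function whose Fourier transform is supported in $1\le|\xi|\le4$. Moreover,
$$K(Q_*y)=K(Q_0y)+\sum_{Q=Q_0,2Q_0,\dots,Q_*/2}K_1(Qy).$$

After a negligible modification near the origin, $f(x)=K(Q_0(|x|-\gamma))$ is smooth and even, with $\|f\|_j\le CQ_0^j$. Proposition C.2 with $r=8$ gives $\mathrm Ef(\tilde T)=\mathrm Ef(N)+O(1/n)$, because $P_1$ is odd. All moments of $K_0$ of positive order vanish, so $\mathrm Ef(N)-\mathrm P(|N|\le\gamma)$ is negligible.

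It remains to prove, for $Q_0\le Q\le Q_*$, that
$$\big|\mathrm EK_1\big(Q(|\tilde T|-\gamma)\big)\big|\le Cn^{(2k+1)\delta}\,Q^{(k-1)/2}n^{-k/2}.\tag{D.4}$$
This suffices, since $Q_*^{(k-1)/2}n^{-k/2}=1/Q_*$ and there are $O(\log n)$ values of $Q$.

### D.3 Proof of (D.4)

Put $m=\lceil n/Q\rceil\ge n^{1/(k+1)}$ and $\sigma=\sqrt{m/n}$, so that $Q\sigma^2\asymp1$. Let $Y=m^{-1/2}\sum_{j\le m}\eta_j$, with characteristic function $\chi$ given $\mathcal G$. Write $\bar A=(z_1,\zeta_1)+\varepsilon\sigma Y$, and put $T_1=\varepsilon^{-1}M_0z_1$. Let $\mathcal H$ be generated by $\mathcal G$ and the remaining good blocks. Then $T_1$ is $\mathcal H$-measurable, and $Y$ has the same law given $\mathcal H$ as given $\mathcal G$.

*Step 1. The peaks of $\chi$.* Let $\mathcal P$ be the set of $\tau\in\mathbb R^k$ such that $|\chi(\omega)|>\exp(-n^\delta)$ for some $\omega$ within $n^{2\delta}$ of $(M_0^\top\tau,0)$. Note that $0\in\mathcal P$.

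For each such $\omega$, Lemma D.2 gives $\sum_{j\le m}\mathcal D_j(\omega/\sqrt m)\le2n^\delta$. Let $\tau,\tau'\in\mathcal P$ with $|\tau-\tau'|\le c\sqrt m$. The other two inequalities of that lemma give $c|\tau-\tau'|^2-Cn^{4\delta}\le8n^\delta$. Thus
$$\tau,\tau'\in\mathcal P,\quad|\tau-\tau'|\le c\sqrt m\quad\Longrightarrow\quad|\tau-\tau'|\le Cn^{2\delta}.\tag{D.5}$$

*Step 2. Integrating out $Y$.* By (D.1), we may assume that $(z_1,\zeta_1)$ is within $C\varepsilon n^\delta$ of $(0,\zeta_0)$. We may also insert a smooth cutoff of $Y/n^\delta$ that restricts to $|Y|\le2n^\delta$. On that set, (D.2) gives $\tilde T=T_1+O(\sigma n^\delta)$. Hence $K_1(Q(|\tilde T|-\gamma))$ is negligible unless $\big||T_1|-\gamma\big|\le C\sigma n^\delta$.

In the latter case, write $K_1$ as a Fourier integral over $1\le|\xi|\le4$. Consider the phase $\xi Q|\tilde T|$ as a function of $Y$. By (D.2), its gradient is $\omega_0+O(n^\delta)$, where
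$$\omega_0=(M_0^\top\xi Q\sigma T_1/\gamma,\,0).$$
Its higher derivatives are $O(Q\sigma^2)=O(1)$. Apply Lemma D.1 with $\beta=n^\delta$. Up to a negligible term, the conditional expectation given $\mathcal H$ is bounded in absolute value by
$$C\,\mathbf 1\big\{\big||T_1|-\gamma\big|\le C\sigma n^\delta\big\}\int_{1\le|\xi|\le4}\mathbf 1\{\xi Q\sigma T_1/\gamma\in\mathcal P\}\,d\xi .\tag{D.6}$$

*Step 3. Integrating out $T_1$.* Given $\mathcal G$, the vector $T_1$ is a sum of at least $cn$ independent terms. By Lemma D.2, its characteristic function is at most $e^{-c|\tau|^2}$ in modulus for $|\tau|\le c\sqrt n$.

Esseen's (1968) inequality bounds the probability of a ball of radius $\sigma$ by $C\sigma^k$ times the integral of that modulus over $|\tau|\le1/\sigma$. So each such ball has probability at most $C\sigma^k$. Consequently, $\mathrm P(T_1\in B\mid\mathcal G)$ is at most $C$ times the volume of the $\sigma$-neighbourhood of $B$.

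Moving $T_1$ by $\sigma$ moves $\xi Q\sigma T_1/\gamma$ by $O(1)$. Let $\mathcal P^+$ be the $C$-neighbourhood of $\mathcal P$. The conditional mean of (D.6) is then at most
$$C\int_{1\le|\xi|\le4}\int\mathbf 1\big\{\big||x|-\gamma\big|\le C\sigma n^\delta\big\}\,\mathbf 1\{\xi Q\sigma x/\gamma\in\mathcal P^+\}\,dx\,d\xi .$$
Substitute $\tau=\xi Q\sigma x/\gamma$ and integrate in $\xi$ first. This gives the bound
$$C\sigma n^\delta(Q\sigma)^{-k}\,\big|\mathcal P^+\cap\{Q\sigma/2\le|\tau|\le5Q\sigma\}\big|.$$

Recall that $Q\sigma\asymp\sqrt Q\ge n^{1/16}$. If $Q\le c'm$ for a small constant $c'$, the intersection is empty, by (D.5) and $0\in\mathcal P$. Otherwise, cover the annulus by $C(Q/m)^{k/2}$ balls whose radius is a small multiple of $\sqrt m$. By (D.5), each meets $\mathcal P^+$ in volume at most $Cn^{2k\delta}$.

The total is at most $C\sigma m^{-k/2}n^{(2k+1)\delta}$, which is (D.4). ∎

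## E Proofs of Theorem 4.1(iv) and Corollary 4.5

### E.1 A Diophantine bound

We use the following case of Kleinbock and Margulis (1998, Theorem 5.2 and Proposition 3.2). Let $\mathcal I$ be a bounded interval. Let $\Phi$ be an $m\times m$ matrix of polynomials of degree at most $d_0$, invertible on the concentric interval $3^m$ times as long. Suppose that
$$\sup_{\rho\in\mathcal I}|\Phi(\rho)z_1\wedge\dots\wedge\Phi(\rho)z_j|\ge c_0>0$$
for all $j\le m$ and all linearly independent $z_1,\dots,z_j\in\mathbb Z^m$. Then the set of $\rho\in\mathcal I$ for which $|\Phi(\rho)z|<\eta$ for some $z\in\mathbb Z^m\setminus\{0\}$ has measure at most $C\eta^\alpha|\mathcal I|$. Here $C$ and $\alpha>0$ depend only on $m,d_0,c_0$.

**Lemma E.1.** *Let $B(\rho)$ be a matrix of rational functions with $m$ rows and column space $\mathcal L(\rho)$. Suppose that, for some $i_0\ge3$, the columns of $B(\rho_1),\dots,B(\rho_{i_0})$ are defined and together linearly independent. Then for almost every $\rho$ there is $c>0$ such that*
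$$\operatorname{dist}(z,\mathcal L(\rho))\ge c|z|^{-2/(i_0-2)}\qquad\text{for all }z\in\mathbb Z^m\setminus\{0\}.$$

*Proof.* Clear denominators. Let $\Pi(\rho)$ be the orthogonal projection on $\mathcal L(\rho)$, and put $\beta=1/(i_0-1)$. For $Q\ge1$ define
$$\Phi_Q=\det(B^\top B)\,\{Q^{-1}\Pi+Q^\beta(I-\Pi)\}.$$
Its entries are polynomials in $\rho$ whose degree is bounded independently of $Q$.

Let $y$ be a unit decomposable $j$-vector, spanning a subspace $\mathcal Y$. The spaces $\mathcal L(\rho_i)$ form a direct sum, so $l=\dim(\mathcal Y\cap\mathcal L(\rho_i))\le j/i_0$ for some $i$. The component of $y$ in $\bigwedge^l\mathcal L(\rho_i)\otimes\bigwedge^{j-l}\mathcal L(\rho_i)^\perp$ is non-zero. To see this, extend a basis of the intersection to a basis of $\mathcal Y$.

On any component with $l\le j/i_0$, the matrix in braces acts by the factor $Q^{-l+\beta(j-l)}\ge1$. By compactness of the set of such $y$, we get $\max_i|\Phi_Q(\rho_i)y|\ge c$, uniformly in $y$ and $Q$. Norms on polynomials of bounded degree are equivalent, so the supremum over any fixed interval is also bounded below.

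Non-zero integer $j$-vectors have norm at least $1$. The quoted theorem therefore applies on small intervals away from the zeros of $\det(B^\top B)$. Take $\eta=Q^{-\beta}$ and apply Borel–Cantelli along powers of $2$. For almost every $\rho$, all large dyadic $Q$ and all $z\ne0$,
$$Q^{-1}|z|+Q^\beta\operatorname{dist}(z,\mathcal L(\rho))\ge cQ^{-\beta}.$$
Choosing $Q$ to be of the order of a large multiple of $|z|^{1/(1-\beta)}$ gives the claim. ∎

Fix a degree $d_0$ and an upper bound for $\rho$. Let $\Lambda_1$ be a cube smaller than a cell for all such $\rho$. Let $\mathcal V$ be the space of polynomials in $t$ of degree at most $d_0$, modulo those that vanish for almost all $(u,x)$. Fix a basis and a norm on it. For $P=(P_1,\dots,P_{d_0})\in\mathcal V^{d_0}$ put
$$f_{\rho,P}=\sum_{j=1}^{d_0}P_j(t)\Big(\frac\lambda{\lambda+\rho}\Big)^j .$$
Let $u,u'$ be uniform on $\Lambda_1$. Let $x$ have law proportional to $\nu$ on the configurations in the $R$-neighbourhood of $\Lambda_1$. Take the three independent, and write $\partial f=f(u,x)-f(u',x)$.

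**Lemma E.2.** *Under (A4), for almost every $\rho$ in the chosen range and every $a>0$, there is $c>0$ such that*
$$\mathrm E(1-\cos\partial f_{\rho,P})\ge c\min(|P|^2,|P|^{-a})\qquad\text{for all }P.$$

*Proof.* Take distinct positive $\rho_1,\dots,\rho_{i_0}$. Suppose that $F=\sum_if_{\rho_i,P^{(i)}}$ satisfies $\partial F=0$ almost surely. We first show that every $P^{(i)}$ is zero.

By (A1), for $\nu$-almost every finite $x$, the function $F(\cdot,x)$ is almost everywhere constant on each rational translate of $\Lambda_1$. These translates overlap, so it is almost everywhere constant on the whole space. Far from $x$ it equals $F(\cdot,\emptyset)$. Hence $F$ equals a single constant $c_0$ almost everywhere.

Multiply $F-c_0$ by $\prod_i(\lambda+\rho_i)^{d_0}$ and apply (A4). It follows that the $\mathcal V$-valued rational function
$$y\mapsto\sum_{i,j}P_j^{(i)}\,y^j(y+\rho_i)^{-j}-c_0$$
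vanishes identically. Inspecting its poles gives $P^{(i)}=0$ for all $i$.

Now take $m=i_0\dim\mathcal V^{d_0}$ independent copies of $(u,u',x)$. Let $B(\rho)$ be the matrix sending $P$ to the $m$ values of $\partial f_{\rho,P}$. By the linear independence just proved, the square matrix $(B(\rho_1),\dots,B(\rho_{i_0}))$ is invertible with positive probability.

Apply Lemma E.1 and Fubini's theorem. For almost every $\rho$, there are $c>0$ and an event of positive probability on which the bound of Lemma E.1 holds and $c|P|\le|B(\rho)P|\le|P|/c$ for all $P$.

On that event, consider the integer point nearest to $B(\rho)P/2\pi$. Treating separately the cases where it is zero and non-zero gives
$$\operatorname{dist}(B(\rho)P,2\pi\mathbb Z^m)\ge c\min(|P|,|P|^{-2/(i_0-2)}).$$
Finally, $m\,\mathrm E(1-\cos\partial f_{\rho,P})\ge c\,\mathrm E\operatorname{dist}(B(\rho)P,2\pi\mathbb Z^m)^2$, and $i_0$ is arbitrary. ∎

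The null set in Theorem 4.1(iv) is the union of these exceptional sets over all $d_0$ and all integer upper bounds for $\rho$. From now on $\rho$ lies outside it.

### E.2 High frequencies

**Lemma E.3.** *For every $b$, $\mathrm Ee^{i\tau^\top\tilde T}$ is negligible, uniformly for $n^{1/8}\le|\tau|\le n^b$.*

*Proof.* In a good block, let $U\in D$ and $U'\in D'$ be the two points of the central cell. Exchanging them preserves the law given $\mathcal G$. It also leaves $\hat G_2^{\rm sb}$ and its $\theta$-derivatives unchanged.

Every other coordinate of $A$ depends on the dummy points only through a sum over $D_W$. Each summand is a constant plus $q$ times a polynomial in $(t,q)$. Hence the exchange changes $\omega^\top A$ by $f(U,X)-f(U',X)$, where $f=f_{\rho,P(\omega)}$ for some fixed $d_0$ and a linear map $\omega\mapsto P(\omega)$.

For $\omega=(\omega_z,0)$ we have $f=\pm\omega_z^\top t\,q$. By (A3), it follows that $|P(\omega)|\asymp|\omega|$ whenever $|\omega_\zeta|\le c|\omega_z|$.

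Average over the exchange and use $|\cos(y/2)|\le1-(1-\cos y)/4$. Then restrict $U,U'$ to a translate of $\Lambda_1$ and apply (M). For such $\omega$, Lemma E.2 gives
$$|\mathrm E[e^{i\omega^\top\eta_j}\mid\mathcal G]|\le1-c\min(|\omega|^2,|\omega|^{-a}).$$

Let $Y=\varepsilon\sum_j\eta_j$, summed over all good blocks, and take $a=1/(2b)$. Whenever $|\omega-(M_0^\top\tau,0)|\le c|\tau|$, the conditional characteristic function of $Y$ at $\omega$ is at most
$$\exp\big\{-cn\min(\varepsilon^2|\tau|^2,(\varepsilon|\tau|)^{-a})\big\}\le\exp(-cn^{1/4}).$$

On the other hand, $\tilde T=\varepsilon^{-1}h((z_0,\zeta_0)+\varepsilon Y)$. By (D.1), we may insert a smooth cutoff restricting to $|Y|\le Cn^\delta$. By (D.2), on that set
$$\text{all derivatives in }Y\text{ of }\tilde T-M_0Y_z\text{ of order at least one are }O(\varepsilon n^{C\delta}).\tag{E.1}$$
Apply Lemma D.1 with $\omega_0=(M_0^\top\tau,0)$ and $\beta=1+|\tau|\varepsilon n^{C\delta}$. Its hypothesis holds because $n^\delta\beta=o(|\tau|)$ for small $\delta$. ∎

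### E.3 Proof of Theorem 4.1(iv)

Let $r'=8r+2k$, and let $\varphi_{r'}$ be the expansion of $\tilde T$ given by Proposition C.2. For $|\tau|\le n^{1/8}$, that proposition shows that the Fourier transforms of $\varphi_{r'}$ and of the law of $\tilde T$ differ by $O(n^{-r'/8})$. For $n^{1/8}\le|\tau|\le n^{r+1}$, both are negligible, by Lemma E.3.

Let $V=\tilde T+n^{-r}N$, with $N$ independent of $\tilde T$. By Fourier inversion, the density of $V$ is uniformly within $O(n^{(k-r')/8})$ of the convolution of $\varphi_{r'}$ with the law of $n^{-r}N$. Both have negligible mass outside the ball of radius $n^{1/8}$. Their $L^1$-distance is therefore $O(n^{-r})$. Consequently, the density of $V$ is within $O(n^{-r/2})$ of $\varphi_r$ in $L^1$.

By (B.1), $|T-V|\le n^{-r/2}$ w.o.p. A fixed non-degenerate Gaussian law gives mass $O(\eta)$ to the $\eta$-neighbourhood of the boundary of a convex set, uniformly over such sets (Bhattacharya and Ranga Rao, 1976, Section 3). Since $|\varphi_r|$ is bounded by a multiple of the $\mathcal N(0,2I_k)$ density, the expansion over convex sets follows.

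For symmetric $\mathcal C$, take $r=2$ and use that $P_1$ is odd. ∎

### E.4 Proof of Corollary 4.5

Allow local functions and local sums to involve finitely many additional independent dummy patterns. Appendices A and C remain valid without change.

Consider $V=\tilde T+\sum_j\varepsilon^j\Pi_j(\tilde T)$, where the sum is finite and the $\Pi_j$ have slow coefficients. Expand $f(V)$ about $\tilde T$. The term of order $\varepsilon^l$, $l\ge1$, is a sum of products $\Psi\,\tilde T^\gamma\partial^\beta f(\tilde T)$ with $1\le|\beta|\le l$.

Apply Proposition C.2, with polynomial weights, to each product. Then integrate by parts against $\varphi$. For every $r'$ this gives
$$\mathrm Ef(V)=\mathrm Ef(N)+\sum_{j=1}^{r'-1}\varepsilon^j\sum_{\alpha\ne0}\mathrm E[\Psi_{j,\alpha}]\,\mathrm E\partial^\alpha f(N)+O(\varepsilon^{r'}\|f\|_{3r'}),$$
with finite inner sums and slow variables $\Psi_{j,\alpha}$.

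Suppose that the terms of order less than $j$ vanish. Let $\Psi^\circ_{j,\alpha}$ be $\Psi_{j,\alpha}$ with all dummy patterns replaced by fresh independent copies. It has the same expectation. For each $\alpha$, choose a coordinate vector $e_i\le\alpha$, and subtract from $V$ the vector
$$\varepsilon^j\,\Psi^\circ_{j,\alpha}\,\mathrm{He}_{\alpha-e_i}(\tilde T)\,e_i .$$
This leaves the lower orders unchanged. It cancels the term of order $j$, because $\mathrm E[\mathrm{He}_{\alpha-e_i}(N)\,\partial_if(N)]=\mathrm E\partial^\alpha f(N)$. Starting from $V=\tilde T$, we do this for $j=1,\dots,r-1$.

It remains to pass to convex sets. Append to $A$ the local sums on which the coefficients depend, and add the fresh patterns to $\mathcal G$. The new coordinates involve neither $D$ nor $D'$, so the exchange in Lemma E.3 does not affect them. Property (E.1) holds for $V$, with a constant $C$ depending on the degrees of the $\Pi_j$. Hence Lemma E.3 holds for $V$.

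Finally, $|T^{[r]}-V|\le n^{-r+C\delta}$ w.o.p. The argument of Section E.3, in which $\varphi_r$ is now $\varphi$, completes the proof. ∎
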